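# The critical dose for nonlinear lesion detection in dense lumpy backgrounds in SPECT

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a nonlinear, sparsity-exploiting method can detect lesions in single-photon emission computed tomography (SPECT) that the best linear observer misses. The background is a periodic lumpy background with $N\to\infty$ lumps on average and a slightly random uniform level. The lesion is weak and known, and the data are Poisson with dose $n$. For Gaussian lumps of width $\sigma$, we prove that the linear Hotelling observer is asymptotically ideal for every imaging system whenever $\log n\le\sigma^2N/\log^3N$. For Gaussian lesions and polynomially stable systems, such as the Radon transform, we determine the exact exponent of the smallest detectable contrast at every dose $n=e^{\tau N}$. It has a phase transition at $\log n=8\pi\sigma^2N$, where the number of resolved Fourier modes reaches the number of coordinates of the lump centres. Below this dose the ideal and Hotelling exponents agree, and above it the ideal observer is exponentially better. Beyond the square of the critical dose, an exponential gain is achieved by an explicit algorithm that counts lumps through two eigenvalue computations.

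Keywords: SPECT, lesion detection, lumpy background, ideal observer, Hotelling observer, sparsity, phase transition

## 1. Introduction

Radiation dose limits the number of photons in a SPECT study, and a main purpose of regularized reconstruction is to keep lesions detectable at low dose. Zheng, Li, Krol, Schmidtlein, Zeng and Xu [18] regularized the Poisson likelihood with the Moreau envelope of the $\ell_0$ norm in a tight framelet domain. They tested the method on Gaussian lesions in a background of randomly placed Gaussian blobs, and found its clearest advantage in channelized Hotelling detectability. Such a background is itself sparse, since it is a blurred sum of point masses. This raises a question that comparisons between algorithms cannot settle. At what dose do the data contain information about the lesion that only a nonlinear method can extract?

The answer depends on two observers [2]. The *ideal observer* uses the likelihood ratio of the raw data. Its receiver operating characteristic (ROC) curve bounds that of every reconstruction followed by any observer. The *Hotelling observer* has the largest signal-to-noise ratio among linear statistics. For a known background and a weak lesion they essentially coincide, which was used in [13] to assess nonlinear reconstruction. For lumpy backgrounds, Myers, Rolland, Barrett and Wagner [9] and Rolland and Barrett [12] studied the Hotelling observer. The likelihood ratio, however, is an integral over all configurations of lumps. It has been approximated by Markov chain Monte Carlo methods [6], neural networks [20] and efficient channels [19]. We know of no earlier rigorous determination of its performance in this model, or of the range of doses in which it agrees with the Hotelling observer.

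We work on the unit torus, with $N\to\infty$ lumps on average, a slightly random uniform level, and a known lesion whose contrast tends to zero. The contributions are the following.

- If the part of the background above frequency $(N/\log^3N)^{1/2}$ is hidden by photon noise, the ideal and Hotelling observers have the same limiting ROC curve (theorem 4.3). The imaging system and the lesion shape are arbitrary. For Gaussian lumps of width $\sigma$, this covers all doses with $\log n\le\sigma^2N/\log^3N$.
- Let the lumps and the lesion be Gaussian, of widths $\sigma$ and $\sigma_s$, and let the system be polynomially stable. Put $\theta=\min\{1,\sigma_s^2/\sigma^2\}$ and $\tau_*=8\pi\sigma^2$. At dose $e^{\tau N}$, the threshold for detecting contrast $e^{-\kappa N/2}$ is $\kappa=\tau-\theta\min\{\tau,\tau_*\}$. The threshold for the Hotelling signal-to-noise ratio is $\kappa=\tau-\theta\tau$ (theorem 5.4).
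- In the same setting, for $\tau>2\tau_*$, an explicit test based on the number of lumps needed to explain the data reaches the exponent $\tau-2\theta\tau_*$ (theorem 6.1).

The first result does not approximate the background by a Gaussian field. We show instead that shifting the low frequencies of a Poisson process is asymptotically indistinguishable from changing its intensity. The proof uses integration by parts on Poisson space [3] and smoothing by independent summands, as in total variation limit theorems [1]. The count of degrees of freedom behind $\tau_*$ has analogues in compressed sensing with random matrices [17] and in the physics of stealthy point patterns [14]. Here the measurements are deterministic Fourier coefficients, and we combine stationarity with the uncertainty principle of Donoho and Stark [4]. The algorithm builds on the rank methods of Pisarenko and Prony [5, 11].

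Section 2 describes the model, and section 3 studies how the low frequencies respond when lumps are moved. Sections 4, 5 and 6 prove the three results in turn. Section 7 concludes.

## 2. Lesion detection in a lumpy background

Let $\mathbf T:=\mathbf R^2/\mathbf Z^2$, and write $\hat f(k)$, $k\in\mathbf Z^2$, for Fourier coefficients. Fix a continuous even lump profile $\varphi\ge0$ with $\int\varphi=1$ and $\sum|\hat\varphi(k)|<\infty$. The Gaussian profile $\varphi_\sigma$ has $\hat\varphi_\sigma(k)=e^{-2\pi^2\sigma^2|k|^2}$.

Let $\Pi=\sum_{j=1}^M\delta_{x_j}$ be a Poisson process of intensity $N$ on $\mathbf T$. Let $g$ be an independent standard normal variable, let $\bar g$ be $g$ clipped to $[-\sqrt N/2,\sqrt N/2]$, and put $v:=\operatorname{Var}\bar g=1-o(1)$. The background is

$$f:=1+\frac{\bar g}{\sqrt N}+\frac1N\,\varphi*\Pi. \tag{1}$$

Thus $f\ge1/2$ and $\mathbf Ef=2$. The random level removes an artifact: without it, $N\int f$ would be an integer, and a lesion could be recognized from its fractional mass.

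An *imaging system* consists of a probability measure $\nu$ on a detector space and an operator $(Af)(z)=\int f(x)A(z,dx)$, where each $A(z,\cdot)$ is a probability measure. Every nonnegative linear system of finite, nonzero sensitivity has this form after normalization. Attenuation, scatter, collimator blur and finite detector arrays are therefore allowed. For $w\in L^2(\nu)$, the measure $A^*w$ is defined by $\int f\,dA^*w=\langle w,Af\rangle$.

The lesion is a known continuous function $s\ge0$. Given $f$, the data $Y$ form a Poisson process with intensity

$$H_0:\ nAf\,d\nu,\qquad H_1:\ nA(f+s)\,d\nu.$$

We call $n$ the *dose*, and denote the unconditional laws of $Y$ by $P_0$ and $P_1$. The smallest possible sum of the two error probabilities is $1-d_{\rm TV}(P_0,P_1)$.

A linear observer is a statistic $T_w:=\int w\,d(Y-2n\nu)$. Its mean is $0$ under $H_0$ and $n\langle w,As\rangle$ under $H_1$. Its variance under $H_0$ is

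$$Q(w):=2n\|w\|_2^2+\frac{n^2}N\Big(\|\varphi*A^*w\|_2^2+v\Big(\int w\,d\nu\Big)^2\Big), \tag{2}$$

and its variance under $H_1$ lies between $Q(w)$ and $(1+\|s\|_\infty)Q(w)$. The *Hotelling detectability* is

$$d_H:=\sup_{w\ne0}\frac{n\langle w,As\rangle}{Q(w)^{1/2}}.$$

The *Hotelling template* is the unique $w$ for which the bilinear form of (2) satisfies $Q(w,\cdot)=n\langle As,\cdot\rangle$. It has $Q(w)=d_H^2$.

Two Poisson processes with intensities $nF_1\,d\nu$ and $nF_2\,d\nu$ have Hellinger affinity $\exp(-\frac n2\int(\sqrt{F_1}-\sqrt{F_2})^2d\nu)$. Hence, if $F_1,F_2\ge1/4$, their laws satisfy

$$d_{\rm TV}\le C\sqrt n\,\|F_1-F_2\|_\infty. \tag{3}$$

All limits are taken as $N\to\infty$, and "with high probability" means with probability $1-o(1)$. For example, $|M-N|\le N^{2/3}$ with high probability. The symbol $\omega$ denotes $\exp(-C\sqrt N\log N)$, where $C$ may change at each occurrence.

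## 3. Moving the lumps

In this section, we show that the low frequencies of $\Pi$ can be shifted in any direction by moving its points, provided that there are fewer frequencies than coordinates.

Let $\Lambda_R:=\{k\in\mathbf Z^2:0<|k|\le R\}$, so that $|\Lambda_R|=\pi R^2+O(R)$. Throughout, $1\le R=O(\sqrt N)$. For a symmetric set $\Lambda\subset\Lambda_R$ with $K$ elements, let $E_\Lambda$ be the $K$-dimensional space of real trigonometric polynomials with spectrum in $\Lambda$, with the $L^2$ norm. Let $X_\Lambda\in E_\Lambda$ be the Fourier projection of $\Pi$.

We begin with two facts about polynomials.

**Lemma 3.1.** *A complex trigonometric polynomial $p$ on $\mathbf T$ of degree $O(\sqrt N)$ satisfies $|p|\ge\omega\|p\|_\infty$ outside a set of measure at most $2N^{-3}$.*

**Proof.** The Turán–Nazarov inequality [10] states that a polynomial on the circle with at most $m+1$ terms satisfies $\|p\|_\infty\le(C/|E|)^m\sup_E|p|$ for each measurable $E$. In one variable, the exceptional set therefore has measure at most $N^{-3}$. Apply this on the horizontal line through a maximum point of $|p|$, and then on every vertical line. □

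**Lemma 3.2.** *Let $U$ be a space of real trigonometric polynomials of degree $O(\sqrt N)$, and let $x_1,\dots,x_m$ be independent uniform points, with $m\le\dim U$. With probability $1-O(N^{-2})$, all $m$ singular values of the map $U\ni q\mapsto(q(x_j))_j$ are at least $\omega$.*

**Proof.** Condition on all points except $x_j$, and choose a unit $q\in U$ vanishing at them. The distance from row $j$ to the span of the other rows is at least $|q(x_j)|$. By lemma 3.1 and a union bound, all these distances are at least $\omega$ with the stated probability. A combination of the rows with coefficients $c_j$ then has norm at least $\omega\max|c_j|$. □

Let $\psi:\mathbf T\to\mathbf R^K$ have the components $\sqrt2\cos(2\pi k\cdot x)/(2\pi|k|)$ and $\sqrt2\sin(2\pi k\cdot x)/(2\pi|k|)$, one pair for each $\pm k\in\Lambda$. Its $K\times2$ Jacobian $b$ satisfies, in the Frobenius norm,

$$\int bb^t=I,\qquad |b|^2=K,\qquad|\partial_ib|^2\le CR^2K.$$

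For $\mathbf x\in\mathbf T^M$, the vector $\Psi(\mathbf x):=\sum_j\psi(x_j)$ gives linear coordinates for $X_\Lambda$. Its Jacobian is $B:=(b(x_1),\dots,b(x_M))$, and we set $G:=BB^t$. For $h\in\mathbf R^K$, the vector field

$$V:=B^tG^{-1}h\qquad\text{satisfies}\qquad(V\cdot\nabla)\Psi=h$$

wherever $G$ is invertible. In the rest of this section, $M$ is fixed and $\mathbf x$ is uniform on $\mathbf T^M$.

**Lemma 3.3.** *Let $0<\alpha<\beta$, and let $p$ be the probability that $2\alpha I\le G\le\frac\beta2I$ fails. There is a Lipschitz function $\chi:\mathbf T^M\to[0,1]$ with $\mathbf P(\chi\ne1)\le p$ such that, for every $h$, we have $|\chi V|\le\alpha^{-1/2}|h|$ and*

$$\mathbf E|\operatorname{div}(\chi V)|\le CR|h|\Big(\frac{\sqrt\beta}\alpha\Big(1+\frac K\alpha\Big)^{1/2}+\frac{K\sqrt{pM}}{\alpha^{3/2}}\Big). \tag{4}$$

**Proof.** Let $\chi$ be the product of $\lambda_{\min}(G)/\alpha-1$ and $2-2\lambda_{\max}(G)/\beta$, each clipped to $[0,1]$. On its support, $\alpha I\le G\le\beta I$ and $\|B^tG^{-1}\|\le\alpha^{-1/2}$. Moreover, $|\nabla\chi|\le CKR\sqrt M/\alpha$, and $\nabla\chi=0$ almost everywhere on $\{\chi=1\}$.

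At a point of the support, put $c:=G^{-1}h$ and $q:=c\cdot\psi$. Then $|c|\le|h|/\alpha$ and $V=(\nabla q(x_j))_j$. Applying $G\le\beta I$ to $q$ and to $\partial_iq\in E_\Lambda$ gives

$$\sum_j|\nabla q(x_j)|^2\le\beta|c|^2,\qquad\sum_j|\nabla^2q(x_j)|^2\le CR^2\beta|c|^2.$$

If $\partial$ denotes differentiation in coordinate $i$ of $x_j$, then

$$\partial V=(\partial B)^tc-B^tG^{-1}\big(\partial_ib(x_j)\nabla q(x_j)+b(x_j)\,\partial_i\nabla q(x_j)\big).$$

Summing squares yields $|\nabla V|^2\le CR^2\beta|c|^2(1+K/\alpha)$. By Parseval's identity, a Lipschitz vector field $W$ on a torus satisfies $\|\operatorname{div}W\|_2\le\|\nabla W\|_2$. Taking $W=\chi V$ proves (4). □

The next lemma shows that almost every lump contributes two independent directions.

**Lemma 3.4.** *Fix $\delta>0$. If $|M-N|\le N^{2/3}$ and $K\le(2-\delta)N$, then $G\ge e^{-4N^{3/4}}I$ with high probability.*

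**Proof.** Identify $c\in\mathbf R^K$ with $q=c\cdot\psi$, so that $|c|=\|\nabla q\|_2$.

*Step 1.* We claim that every subspace $W$ of dimension greater than $2R+1$ contains unit vectors $q_1,q_2$ such that $J:=\det(\nabla q_1,\nabla q_2)$ has $\|J\|_\infty\ge\omega$.

Take any unit $q_1\in W$. After translating and possibly exchanging the coordinates, we have $|\partial_1q_1(0)|=\max_i\|\partial_iq_1\|_\infty\ge1/2$. By Bernstein's inequality, $|\partial_1q_1|$ is at least half of this maximum on $[-3l,3l]^2$, where $l:=1/(24\pi R)$. Restrictions to the horizontal axis span a space of dimension at most $2R+1$, so some unit $q_2\in W$ vanishes on that axis.

The level curve of $q_1$ through a point of $[-l,l]^2$ is a graph over the vertical coordinate, with slope at most $2$. It therefore reaches the horizontal axis within the larger square. Along it, the derivative of $q_2$ is $J/\partial_1q_1$. Hence $|q_2|\le4l\|J\|_\infty$ on $[-l,l]^2$. Since $\|q_2\|_\infty\ge1/(2\pi R)$ and $4l^2>2N^{-3}$, lemma 3.1 proves the claim.

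*Step 2.* Let $m:=\max\{0,\lfloor(K-2R-1)/2\rfloor\}$ and $B_1:=(b(x_1),\dots,b(x_m))$. For $j\le m$, the orthogonal complement $W_j$ of the columns belonging to $x_1,\dots,x_{j-1}$ has dimension greater than $2R+1$. The projections onto $W_j$ of the two columns of $b(x_j)$ span an area of at least $|J(x_j)|$, where $J$ is given by step 1 for $W_j$. This polynomial does not depend on $x_j$.

By lemma 3.1, with high probability all these areas are at least $\omega$. The product of the $2m$ singular values of $B_1$ is then at least $\omega^m$. Each is at most $\sqrt{KM}\le2N$, so only $O(N^{3/4}\log N)$ of them are smaller than $e^{-N^{3/4}}$. Since $K-2m=O(R)$, there is a subspace $U$, determined by $x_1,\dots,x_m$, such that

$$\dim U=O(N^{3/4}\log N),\qquad|B_1^tc|\ge e^{-N^{3/4}}\operatorname{dist}(c,U)\quad\text{for all }c.$$

*Step 3.* At least $\delta N/3$ points remain. Let $e$ be a unit vector of slope $\sqrt2$. Then $|k\cdot e|\ge1/(C|k|)$ for $k\ne0$, and hence $\|\partial_eq\|_2\ge\|\nabla q\|_2/(CR^2)$. Apply lemma 3.2 to $\partial_eU$ and $\dim U$ of the remaining points. With high probability, $|B^tc'|\ge\omega|c'|$ for all $c'\in U$.

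For $c=c'+c''$ with $c'\in U$ and $c''\perp U$, we now have

$$|c''|\le e^{N^{3/4}}|B^tc|,\qquad\omega|c'|\le|B^tc|+2N|c''|.$$

Thus $|c|\le e^{2N^{3/4}}|B^tc|$ for large $N$. □

**Corollary 3.5.** *Under the assumptions of lemma 3.4, there is a cutoff $\chi$, equal to one with high probability, with the following property. For each $h\in E_\Lambda$ there is a field $V$ with $(V\cdot\nabla)X_\Lambda=h$ on the support of $\chi$, and*

$$\sup|\chi V|+\mathbf E|\operatorname{div}(\chi V)|\le e^{CN^{3/4}}\|h\|_2. \tag{5}$$

*Consequently, uniformly in $h$,*

$$d_{\rm TV}(X_\Lambda+h,X_\Lambda)\le o(1)+e^{CN^{3/4}}\|h\|_2. \tag{6}$$

**Proof.** Use lemma 3.3 with $2\alpha=e^{-4N^{3/4}}$, $\beta=2KM$ and the vector $\int\psi h$, whose norm is at most $\|h\|_2$. For a smooth bounded function $H$, integration by parts gives

$$\frac d{dt}\mathbf E[\chi H(X_\Lambda+th)]=-\mathbf E[H(X_\Lambda+th)\operatorname{div}(\chi V)]. \tag{7}$$

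Integrating over $0\le t\le1$ proves (6). □

## 4. Optimality of the Hotelling observer

In this section we take

$$R:=(N/\log^3N)^{1/2},\qquad r:=\lceil\log N\rceil.$$

Let $\mathcal E$ be the sum of $E_{\Lambda_R}$ and the constants, and let $\mathcal P$ be the Fourier projection onto $\mathcal E$. We identify a function with the measure having that density. Let $\mu_I$ be the law of the projection of a Poisson process of intensity $I$.

For finite signed measures on $\mathcal E$, let $\|\cdot\|$ denote the total variation norm. Let $\Theta_x^t$ be translation by $t\mathcal P\delta_x$, and define

$$\Delta_x:=\Theta_x^1-\mathrm{Id},\qquad D_x:=\frac d{dt}\Theta_x^t\Big|_{t=0},$$

with the derivative taken in the sense of distributions. These operators commute, and each may be applied to any factor of a convolution.

Let $\lambda$ be the convolution of $\mu_{N/(4r)}$ with the law of the constant function $\sqrt{N/r}\,g$. Then $\mathcal P(\Pi+\sqrt Ng)$ has law $\mu_{N/2}*\mu_{N/4}*\lambda^{*r}$. We first extract a differentiable part of $\lambda$.

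**Lemma 4.1.** *There is a measure $0\le\tilde\lambda\le\lambda$ of mass $1-o(1/r)$ such that, for all $x$,*

$$\|\Delta_x\tilde\lambda\|\le\|D_x\tilde\lambda\|\le\eta:=C/\sqrt{\log N}.$$

**Proof.** Discard the event that the number $m$ of points lies outside $[N/(8r),N/(2r)]$, which has probability $o(1/r)$. For the remaining $m$, we have $m/K\ge c\log^2N$.

The matrices $b(x_j)b(x_j)^t$ are independent and positive semidefinite, with mean $I$ and norm at most $K$. By the matrix Chernoff inequality [15], the bounds $\frac m2I\le G\le2mI$ fail with probability at most $2Ke^{-cm/K}$. This decays faster than any power of $N$. Define $\tilde\lambda$ by weighting the configurations with the cutoff of lemma 3.3, for $\alpha=m/4$ and $\beta=4m$.

Translation by $\mathcal P\delta_x$ shifts the constant component by $1$ and shifts $\Psi$ by $\psi(x)$, where $|\psi(x)|^2\le C\log N$. Gaussian integration by parts, together with (4) and (7), gives

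$$\|D_x\tilde\lambda\|\le\sqrt{r/N}+CR\sqrt{\log N}\sqrt{r/N}+o(N^{-1})\le\eta.$$

Finally, $\Delta_x=\int_0^1\Theta_x^tD_x\,dt$. □

The following proposition is the main step. It replaces a deterministic shift by a change of intensity.

**Proposition 4.2.** *Let $\|u\|_\infty\le N/2$ and $\|u\|_2=O(\sqrt N)$. Let $\Pi'$ be a Poisson process of intensity $N+u$, independent of $g$. Then*

$$d_{\rm TV}\big(\mathcal P(\Pi+\sqrt Ng+u),\ \mathcal P(\Pi'+\sqrt Ng)\big)\to0.$$

**Proof.** Put $\Omega:=\mu_{N/4}*\tilde\lambda^{*r}$. Up to errors of norm $o(1)$, the two laws are the endpoints of the path

$$\mu_{N/2+tu}*\delta_{(1-t)\mathcal Pu}*\Omega,\qquad0\le t\le1.$$

Differentiating characteristic functions shows that the derivative of this path is obtained by replacing $\Omega$ with $\int u(x)(\Delta_x-D_x)\Omega\,dx$. The other two factors are probability measures. It therefore suffices to prove

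$$\Big\|\int u(x)(\Delta_x-D_x)\Omega\,dx\Big\|\to0. \tag{8}$$

We use four facts.

(a) A product of $r$ operators, each of type $\Delta$ or $D$, maps $\Omega$ to a measure of norm at most $\eta^r$. This follows by applying one operator to each copy of $\tilde\lambda$.

(b) With $\gamma:=\sqrt{4r/N}$ and $m\le r$,

$$\Big\|\int F(x_1,\dots,x_m)\Delta_{x_1}\cdots\Delta_{x_m}\Omega\,d\mathbf x\Big\|\le\gamma^m\|F\|_2.$$

Indeed, let $H$ be a square-integrable functional of a Poisson process of constant intensity $I$, and let $H_m(x_1,\dots,x_m)$ be the expectation of its $m$-fold add-one-point difference. The Fock space identity [7] states that $\mathbf EH^2=\sum_{m\ge0}I^m\|H_m\|_2^2/m!$. Take $|H|\le1$ and $I=N/4$, and use duality.

(c) Taylor's formula gives, for $l\ge2$,

$$\Delta_x-D_x=\sum_{j=2}^{l-1}\frac{D_x^j}{j!}+D_x^l\int_0^1\frac{(1-t)^{l-1}}{(l-1)!}\Theta_x^t\,dt. \tag{9}$$

(d) Let $\zeta$ be a tensor product de la Vallée Poussin kernel with $\hat\zeta=1$ for $|k|\le R$. It has $O(R^2)$ nonzero coefficients, all in $[0,1]$, and $\|\zeta\|_1\le9$. Since $D_x$ is linear in $\mathcal P\delta_x$, we have $D_x=\int\zeta(y-x)D_y\,dy$. Consequently,

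$$\int F(x,\cdot)D_x^j\,dx=\int F_j(y_1,\dots,y_j,\cdot)D_{y_1}\cdots D_{y_j}\,d\mathbf y,$$

where $F_j:=\int F(x,\cdot)\prod_i\zeta(y_i-x)\,dx$. The Fourier coefficients of $F_j$ are $\hat F(k_1+\dots+k_j,\cdot)\prod_i\hat\zeta(k_i)$. Hence

$$\|F_j\|_2\le(CR)^{j-1}\|F\|_2,\qquad\|F_j\|_1\le9^j\|F\|_1. \tag{10}$$

For a large constant $C_1\ge2$, define

$$|F|_m:=\gamma^m\|F\|_2+C_1^{r-m}\eta^r\|F\|_1.$$

We claim that, if $1\le m\le r-1$, and $\ell$ of the operators $O^1,\dots,O^m$ are of type $D$ and the rest of type $\Delta$, then

$$\Big\|\int F\,O^1_{x_1}\cdots O^m_{x_m}\Omega\,d\mathbf x\Big\|\le2^\ell|F|_m. \tag{11}$$

We use downward induction on $m$ and, for each $m$, upward induction on $\ell$. The case $\ell=0$ is (b). If $\ell\ge1$, replace one $D_x$ by means of (9), with $l=r-m+1$. This produces three kinds of terms.

The term containing $\Delta_x$ has norm at most $2^{\ell-1}|F|_m$. By (d), the term containing $D_x^j$ is a product of length $m+j-1\le r-1$ with $\ell+j-1$ operators of type $D$. By (10) and induction, these terms contribute at most

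$$2^{\ell-1}|F|_m\sum_{j\ge2}\frac{2^j}{j!}\max\{(CR\gamma)^{j-1},\,9^jC_1^{1-j}\}\le2^{\ell-2}|F|_m,$$

because $R\gamma\to0$ and $C_1$ is large. They are absent when $m=r-1$. By (a), the remainder contributes at most $\eta^r\|F\|_1\le2^{\ell-2}|F|_m$. This proves (11).

Finally, apply (9) with $l=r$, followed by (10) and (11). The left side of (8) is at most

$$CR\gamma^2\|u\|_2+C(C_1\eta)^r\|u\|_1.$$

The first term is $O(1/\sqrt{\log N})$. The second tends to zero because $\eta\to0$ and $r\ge\log N$. □

We can now identify the likelihood ratio. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.3.** *Let the system, the lesion and the dose depend on $N$ in any way such that $\|s\|_\infty\to0$, $d_H\to d\in(0,\infty)$, and*

$$\sqrt n\sum_{|k|>(N/\log^3N)^{1/2}}|\hat\varphi(k)|\to0. \tag{12}$$

*Let $T=T_w$, where $w$ is the Hotelling template. Then, under $P_0$,*

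$$\log\frac{dP_1}{dP_0}=T-\frac{d^2}2+o_P(1),\qquad T\Rightarrow\mathcal N(0,d^2).$$

*At each false-positive rate $\alpha\in(0,1)$, the true-positive rates of the ideal and Hotelling observers both converge to $\Phi(d+\Phi^{-1}(\alpha))$. For $\varphi=\varphi_\sigma$, condition (12) holds whenever $\log n\le\sigma^2N/\log^3N$.*

**Proof.** Put $u:=n\,\varphi*A^*w$ and $t:=vnN^{-1/2}\int w\,d\nu$. The equation defining $w$ and formula (2) become

$$As=2w+A\Big(\frac{\varphi*u}N+\frac t{\sqrt N}\Big),\qquad d_H^2=2n\|w\|_2^2+\frac{\|u\|_2^2}N+\frac{t^2}v. \tag{13}$$

Thus $\|u\|_2=O(\sqrt N)$, $t=O(1)$ and $\|w\|_\infty\le\|s\|_\infty+O(N^{-1/2})\to0$. Also $|\hat u(k)|\le C\sqrt n\,|\hat\varphi(k)|$. Splitting the frequencies at $R$ and using (12), we get

$$\|u\|_\infty\le CR\sqrt N+o(1)=o(N).$$

*An auxiliary alternative.* Let $\Pi'$ have intensity $N+u$, and let $g'\sim\mathcal N(t,1)$ be independent of it. Define $f'$ from $(\Pi',g')$ by (1), and let $Y'$ have conditional intensity $n(Af'+2w)\,d\nu$. By proposition 4.2, there is a coupling in which, with high probability,

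$$\mathcal P\big(\Pi+u+\sqrt N(g+t)\big)=\mathcal P(\Pi'+\sqrt Ng').$$

With high probability, neither Gaussian variable is clipped and both processes have at most $2N$ points. Then

$$F:=f+\varphi*u/N+t/\sqrt N-f'$$

has spectrum in $|k|>R$, and $\|F\|_\infty\le C\sum_{|k|>R}|\hat\varphi(k)|$. By (13), $A(f+s)-(Af'+2w)=AF$. Now (3) and (12) show that the law of $Y'$ is within $o(1)$ of $P_1$.

*Its likelihood ratio.* The density $L$ of $(\Pi',g',Y')$ with respect to the null law of $(\Pi,g,Y)$ is given by

$$\log L=\int\log\Big(1+\frac uN\Big)d\Pi-\int u+tg-\frac{t^2}2+\int\log\Big(1+\frac{2w}{Af}\Big)dY-2n\int w\,d\nu.$$

Suppose that $Z$ is a Poisson process with intensity measure $I$, that $\|h\|_\infty\to0$, and that $\int h^2dI=O(1)$. Taylor expansion gives

$$\int\log(1+h)\,dZ-\int h\,dI=\int h\,d(Z-I)-\tfrac12\int h^2dI+o_P(1).$$

The compensated integral has characteristic function $\exp(-\frac12\xi^2\int h^2dI)+o(1)$. Apply these facts to $\Pi$, and conditionally to $Y$. Since $\mathbf E\|f-2\|_\infty=O(N^{-1/2})$, the second identity in (13) gives

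$$\log L=\int\frac uN\,d(\Pi-N\,dx)+tg+\int w\,d(Y-nAf\,\nu)-\frac{d^2}2+o_P(1).$$

The sum of the first three terms converges in law to $\mathcal N(0,d^2)$. By the definitions of $u$ and $t$,

$$n\int w(Af-2)\,d\nu=\int\frac uN\,d(\Pi-N\,dx)+\frac{t\bar g}v.$$

The unobserved variables therefore cancel, and $\log L=T-d^2/2+o_P(1)$.

*Return to the observed data.* Both $L$ and its limit in law have mean one, so $L$ is uniformly integrable. It follows that

$$\lim_{c\to\infty}\limsup_N\mathbf E\big|L-\min\{e^{T-d^2/2},c\}\big|=0.$$

Since $T$ is a function of $Y$, the same holds with $\mathbf E[L\mid Y]$ in place of $L$. This conditional expectation is the density of the law of $Y'$, which is within $o(1)$ of $dP_1/dP_0$ in $L^1(P_0)$. This proves the expansion.

Le Cam's third lemma [16] gives $T\Rightarrow\mathcal N(d^2,d^2)$ under $P_1$, and the ROC statement follows. For Gaussian lumps, the sum in (12) is $O(Re^{-2\pi^2\sigma^2R^2})$, which proves the last assertion. □

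**Remark 4.4.** By (13), $w$ lies in the range of $A$. The limiting ideal ROC curve is therefore attained by a linear functional of the plain backprojection of the data.

## 5. The critical dose

From now on, the system is fixed and

$$\varphi=\varphi_\sigma,\qquad s=a\,\varphi_{\sigma_s}(\cdot-x_0),\qquad n=e^{\tau N},\qquad a=e^{-\kappa N/2}, \tag{14}$$

with $\sigma,\sigma_s,\tau,\kappa>0$ fixed. We put $\theta:=\min\{1,\sigma_s^2/\sigma^2\}$ and $\tau_*:=8\pi\sigma^2$.

We assume that the system is *polynomially stable*: for each $k\ne0$ there is a complex function $w_k$ with

$$\int w_k\,AF\,d\nu=\hat F(k)\ \text{ for all continuous }F,\qquad\|w_k\|_2\le C|k|^C. \tag{15}$$

We choose $w_{-k}=\overline{w_k}$. The Radon transform on the unit square, which is the continuous version of the system in [18], has this property. There $AF$ is the mean of $F$ along a chord, and $\nu$ has density proportional to chord length. Up to a constant, $w_k$ is the ramp-filtered Radon transform of $e^{-2\pi ik\cdot x}$ times a smooth cutoff equal to one on the square. The filtered backprojection formula gives (15), with $\|w_k\|_\infty\le C|k|^3$.

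We write $x\lesssim y$ for $x\le e^{o(N)}y$. For $\rho>0$, define $R(\rho)$ by $4\pi^2\sigma^2R(\rho)^2=\rho N$. Then

$$|\Lambda_{R(\rho)}|=2N\rho/\tau_*+O(\sqrt N). \tag{16}$$

Let $h\in E_{\Lambda_{R(\rho)}}$ have coefficients $N\hat s(k)/\hat\varphi(k)$, and let $s^{\rm hi}$ be the part of $s$ with $|k|>R(\rho)$. Since $|\hat s(k)|\le a\hat\varphi(k)^\theta$,

$$s=a+\frac{\varphi*h}N+s^{\rm hi},\qquad\|h\|_2\lesssim ae^{(1-\theta)\rho N/2},\qquad\|s^{\rm hi}\|_\infty\lesssim ae^{-\theta\rho N/2}. \tag{17}$$

We first compute the Hotelling exponent, and then bound the ideal observer from both sides.

**Proposition 5.1.** *We have $d_H^2=\exp(((1-\theta)\tau-\kappa)N+o(N))$.*

**Proof.** By (2), (17) and the Cauchy–Schwarz inequality,

$$d_H^2\le Na^2/v+\|h\|_2^2/N+n\|s^{\rm hi}\|_\infty^2/2.$$

Taking $\rho=\tau$ gives the upper bound. The real or imaginary part of $w_k$ gives

$$d_H^2\ge\frac{c\,|\hat s(k)|^2}{|k|^C/n+\hat\varphi(k)^2/N}.$$

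Take $k=(1,0)$ if $\theta=1$, and $k=(\lceil R(\tau)\rceil,0)$ otherwise. □

**Proposition 5.2.** *If $\kappa>\tau-\theta\min\{\tau,\tau_*\}$, then $d_{\rm TV}(P_0,P_1)\to0$.*

**Proof.** Choose $0<\rho<\min\{\tau,\tau_*\}$ with $\kappa>\tau-\theta\rho$. Shifting $\bar g$ by $\sqrt Na$ changes its law by $o(1)$, so we may replace $s$ by $s^\circ:=s-a$.

Condition on $g$ and on $M$, with $|M-N|\le N^{2/3}$. By (16), corollary 3.5 applies to $\Lambda_{R(\rho)}$ and $h$. It gives

$$(V\cdot\nabla)f=\varphi*h/N+f^{\rm hi},$$

where $f^{\rm hi}$ has spectrum in $|k|>R(\rho)$. Its coefficients are bounded by $2\pi|k|\hat\varphi(k)\sqrt M|V|/N$. Hence (5) and (17) give $\chi\|f^{\rm hi}\|_\infty\lesssim ae^{-\theta\rho N/2}$.

Fix an event for the data, and let $H(F)$ be its probability under intensity $nAF\,d\nu$. The Poisson series shows that $H$ is continuously differentiable on continuous functions $F>1/4$. By (3), $\|H'\|\le C\sqrt n$. Since $s^\circ=(V\cdot\nabla)f+s^{\rm hi}-f^{\rm hi}$, integration by parts yields, for $0\le t\le1$,

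$$\begin{aligned}\Big|\frac d{dt}\mathbf E[\chi H(f+ts^\circ)]\Big|&\le\mathbf E|\operatorname{div}(\chi V)|+C\sqrt n\,\mathbf E\big[\chi\|s^{\rm hi}-f^{\rm hi}\|_\infty\big]\\&\lesssim ae^{(1-\theta)\rho N/2}+ae^{(\tau-\theta\rho)N/2}.\end{aligned}$$

Both terms decay exponentially, uniformly in the event. Integrate in $t$ and use $\mathbf P(\chi\ne1)=o(1)$. □

For the converse we estimate the low frequencies of $\Pi$. Let $\rho,\delta>0$ with $\rho+\delta<\tau$, and put

$$\varepsilon:=e^{-(\tau-\rho-\delta)N/2}.$$

Write $X:=X_{\Lambda_{R(\rho)}}$, and let $\tilde X\in E_{\Lambda_{R(\rho)}}$ have coefficients $N(n\hat\varphi(k))^{-1}\int w_k\,dY$. Under $H_i$, $i=0,1$, its conditional mean is $X+ih$. By (15), its mean squared error is $\lesssim e^{-(\tau-\rho)N}$. Thus, with high probability under $H_i$,

$$\|\tilde X-X-ih\|_2\le\varepsilon e^{-\delta N/4}. \tag{18}$$

When $\rho>\tau_*$, the vector $X$ lies in a set of lower dimension. This alone is not enough, because the shift $h$ could run along that set. The next proof excludes this possibility.

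**Proposition 5.3.** *If $\tau>\tau_*$ and $\kappa<\tau-\theta\tau_*$, then $d_{\rm TV}(P_0,P_1)\to1$.*

**Proof.** Put $c_0:=(\tau-\theta\tau_*-\kappa)/4$. Take $\rho=(1+\delta)\tau_*$, where $\delta>0$ is small and fixed. The constants $C$ below do not depend on $\delta$.

Let $\Lambda^1:=\Lambda_{R(\rho)}\setminus\Lambda_{R(\tau_*)}$ if $\theta<1$, and $\Lambda^1:=\Lambda_{R(\delta\tau_*)}$ if $\theta=1$. In both cases $K_1:=|\Lambda^1|=2\delta N+o(N)$. For $k\in\Lambda^1$ and small $\delta$,

$$|\hat h(k)|\ge ae^{((1-\theta)\tau_*-C\delta)N/2}\ge\varepsilon e^{c_0N}. \tag{19}$$

Choose a symmetric set $\Lambda^0\subset\Lambda_{R(\rho)}\setminus\Lambda^1$ with $(2-\delta^2)N+O(1)$ elements. Project $X$, $\tilde X$ and $h$ onto $E:=E_{\Lambda^0}\oplus E_{\Lambda^1}$, keeping their names, and write $z=(z_0,z_1)$ for elements of $E$.

Let $U$ be independent and uniform on the ball of radius $\varepsilon$ in $E$, and let $p$ be the density of $X+U$. A shift of size $\varepsilon e^{-\delta N/4}$ changes the law of $U$ by $O(Ne^{-\delta N/4})$. By (18), the law of $\tilde X+U$ under $H_i$ is therefore within $o(1)$ of $p(\cdot-ih)$. It suffices to prove that

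$$\mathcal A:=\int_E\sqrt{p(z)p(z-h)}\,dz\to0.$$

*Step 1: $p$ is concentrated on a set with small fibres.* The map $\mathbf x\mapsto X$ has a Lipschitz constant polynomial in $N$. When $|M-N|\le N^{2/3}$, the vector $X+U$ therefore lies in a fixed union $\mathcal V$ of at most $(N^C/\varepsilon)^{2N+o(N)}$ balls of radius $2\varepsilon$. Hence

$$|\mathcal V|\le e^{o(N^2)}\varepsilon^{\dim E-2N}\le e^{C\delta^2N^2}\varepsilon^{K_1}.$$

The set of $z_0$ whose fibre in $\mathcal V$ has volume greater than $e^{\delta^2N^2}|\mathcal V|$ has Lebesgue measure at most $e^{-\delta^2N^2}$.

By (6), the law of $X_{\Lambda^0}$ changes by $o(1)$ when it is convolved with the uniform law on a ball of radius $e^{-N^{4/5}}$. The $z_0$-marginal of $p$ is thus within $o(1)$ of a law with density at most $e^{o(N^2)}$. It gives probability $o(1)$ to the exceptional set. Removing those fibres leaves a set $\mathcal V'$ with $\int_{\mathcal V'}p=1-o(1)$, whose fibres all have volume at most $e^{C\delta^2N^2}\varepsilon^{K_1}$.

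*Step 2: the uncertainty principle.* Let $\mathcal F$ be the unitary Fourier transform on $E$, and put

$$\mathcal B:=\{\xi_1\in E_{\Lambda^1}:|\hat\xi_1(k)|\le\varepsilon^{-1}e^{-c_0N/2}\text{ for all }k\in\Lambda^1\}.$$

By the Cauchy–Schwarz inequality, a function supported on a set $S\subset E_{\Lambda^1}$ has at most a fraction $|S||\mathcal B|$ of its Fourier energy in $\mathcal B$. Apply this to $\sqrt p\,1_{\mathcal V'}$ on each fibre, and use Plancherel's theorem in $z_0$. Since $\sqrt p\,1_{E\setminus\mathcal V'}$ has norm $o(1)$,

$$\int_{\xi_1\in\mathcal B}|\mathcal F\sqrt p\,|^2d\xi\le o(1)+\exp\big((C\delta^2-c_0\delta+o(1))N^2\big). \tag{20}$$

This tends to zero if $\delta$ is small enough.

*Step 3: stationarity.* Translations of $\mathbf T$ act orthogonally on $E$ and preserve $p$. Thus $\mathcal A$ is unchanged when $h$ is replaced by $h(\cdot-y)$. Averaging over $y$ and applying Plancherel's theorem gives

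$$\mathcal A=\int_E|\mathcal F\sqrt p\,(\xi)|^2\int_{\mathbf T}\cos(2\pi q_\xi(y))\,dy\,d\xi,\qquad q_\xi(y):=\langle\xi,h(\cdot-y)\rangle.$$

If $\xi_1\notin\mathcal B$, then (19) shows that the polynomial $q_\xi$ has a nonconstant coefficient of modulus at least $e^{c_0N/2}$. By lemma 3.1, one of its partial derivatives exceeds $e^{c_0N/4}$ in modulus outside a set of measure $2N^{-3}$.

On each line in that coordinate direction, the set where this inequality holds splits into $O(\sqrt N)$ intervals on which the derivative is monotone. Van der Corput's first derivative estimate bounds the integral over each interval by $Ce^{-c_0N/4}$. The inner integral is therefore $o(1)$, uniformly for $\xi_1\notin\mathcal B$. Together with (20), this proves $\mathcal A\to0$. □

The three propositions give the main result of this section.

**Theorem 5.4.** *Assume (14) and (15), and let $\theta=\min\{1,\sigma_s^2/\sigma^2\}$. Then*

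$$\lim_{N\to\infty}d_{\rm TV}(P_0,P_1)=\begin{cases}1&\text{if }\kappa<\tau-\theta\min\{\tau,8\pi\sigma^2\},\\0&\text{if }\kappa>\tau-\theta\min\{\tau,8\pi\sigma^2\}.\end{cases}$$

*Moreover, $d_H\to\infty$ if $\kappa<(1-\theta)\tau$, and $d_H\to0$ if $\kappa>(1-\theta)\tau$.*

**Proof.** Only the first case with $\tau\le\tau_*$ remains. There $d_H\to\infty$ by proposition 5.1, and Chebyshev's inequality shows that the Hotelling observer has vanishing error probabilities. □

For a given contrast exponent $\kappa$, the ideal observer thus needs the dose exponent

$$\min\Big\{\frac\kappa{1-\theta},\ \kappa+8\pi\sigma^2\theta\Big\}.$$

The Hotelling detectability needs $\kappa/(1-\theta)$, which is infinite when the lesion is at least as wide as a lump.

## 6. A sparsity-based detection algorithm

The test behind proposition 5.3 is not explicit. We now give one that is, at the price of a higher dose. It asks whether subtracting the lesion reduces the number of lumps needed to explain the data.

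Take $\rho:=2(1+\delta)^2\tau_*$ and $r_0:=\sqrt{N/\pi}$, so that $R:=R(\rho)=2(1+\delta)r_0$. Let $\mathcal S_l$ be the space of real trigonometric polynomials with spectrum in $|k|\le l$, including constants. For $z\in E_{\Lambda_R}$, let $\mathcal M(z)$ be the symmetric operator on $\mathcal S_{R/2}$ with bilinear form $\int q_1q_2z$. The operator

$$\Gamma:=\mathcal M(X)+MI$$

has the form $\sum_jq_1(x_j)q_2(x_j)$, and hence has rank at most $M$. Accordingly, define $\ell_0^\varepsilon(z)$ to be the number of eigenvalues of $\mathcal M(z)$ that exceed the smallest one by more than $2\varepsilon$.

**Algorithm 1.** Lump-counting test.

1. Form $h$, $\varepsilon$ and $\tilde X$ as in section 5.
2. Compute the eigenvalues of $\mathcal M(\tilde X)$ and $\mathcal M(\tilde X-h)$.
3. Declare the lesion present if and only if $\ell_0^\varepsilon(\tilde X-h)<\ell_0^\varepsilon(\tilde X)$.

The algorithm uses $O(N)$ linear functionals of the data and two matrices of order $O(N)$.

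**Theorem 6.1.** *Assume (14) and (15), and suppose that*

$$2(1-\theta)\tau_*<\kappa<\tau-2\theta\tau_*.$$

*For every sufficiently small fixed $\delta>0$, both error probabilities of algorithm 1 tend to zero.*

**Proof.** All assertions below hold with high probability, and the constants in $e^{-C\delta N}$ do not depend on $\delta$. Let $D:=\dim\mathcal S_{R/2}=(1+\delta)^2N+O(\sqrt N)$.

By (18), the estimation error perturbs each operator by at most $\varepsilon$. The count belonging to the true hypothesis is therefore at most $M$. The other count exceeds $M$ provided that, for both signs, the lowest $D-M$ eigenvalues of $\Gamma\pm\mathcal M(h)$ have a range greater than $4\varepsilon$. We prove this last statement.

Put $h_*:=ae^{(1-\theta)\rho N/2}$, so that $\|\mathcal M(h)\|\lesssim h_*$. By the assumptions on $\kappa$, both $h_*$ and $\varepsilon/h_*$ decay exponentially, at rates bounded below as $\delta\to0$.

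By lemma 3.2, the kernel $W$ of $\Gamma$ has dimension $D-M$, and the other eigenvalues are at least $\omega$. We use the following perturbation bound [8]. If the spectra of the two diagonal blocks of a symmetric matrix are a distance $\Delta$ apart, then deleting the off-diagonal block $Z$ changes each ordered eigenvalue by at most $\|Z\|^2/\Delta$. Hence the lowest $D-M$ eigenvalues of $\Gamma\pm\mathcal M(h)$ differ by $\lesssim h_*^2$ from those of the compression of $\pm\mathcal M(h)$ to $W$.

For small $\delta$, it therefore suffices to find orthogonal $q_1,q_2\in W$, of norm at most $2$, such that $P:=q_1q_2$ satisfies

$$\Big|\int Ph\Big|\ge h_*e^{-C\delta N}.$$

An independent uniform translation $y$ preserves the law of $\Pi$ and translates $W$. The integral then becomes a polynomial in $y$ with coefficients of modulus $|\hat P(k)\hat h(k)|$. By lemma 3.1, it is enough to find $P$ and one frequency $k$ with

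$$|\hat P(k)\hat h(k)|\ge h_*e^{-C\delta N}. \tag{21}$$

Choose a unit $q\in\mathcal S_{R/2-1}$ that vanishes at all the points. Let $c_1(x):=\cos(2\pi x^{(1)})$, where $x^{(1)}$ is the first coordinate, and let $c:=c_1-\int q^2c_1$. Then $q_1:=q$ and $q_2:=qc$ are admissible, and $P=q^2c$.

If $\theta=1$, lemma 3.1 gives $\int Pc_1=\int q^2c^2\ge\omega$. Since $h_*=a$, (21) holds with $k=(1,0)$.

Suppose that $\theta<1$. Write $q=q'+q''$, where $q'$ is the projection onto $\mathcal S_{(1-\delta)r_0}$. This space has dimension less than $M$, and $q'(x_j)=-q''(x_j)$. Lemma 3.2 thus gives $\omega\|q'\|_2\le\|q''\|_2$. Consequently, $|\hat q(k_0)|\ge\omega$ for some $k_0$ with $|k_0|>(1-\delta)r_0$.

For a polynomial $p$, let $p^\sharp$ have coefficients $\hat p(k)\exp(\sqrt N\,k\cdot k_0/|k_0|)$. This operation preserves products. We have $\|q^\sharp\|_\infty\ge\omega e^{\sqrt N(1-\delta)r_0}$ and $\|c^\sharp\|_\infty\ge1/2$, so lemma 3.1 gives

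$$\|P^\sharp\|_\infty\ge\omega e^{2\sqrt N(1-\delta)r_0}.$$

Hence some $k$ satisfies $|\hat P(k)|e^{\sqrt N|k|}\ge\omega e^{2\sqrt N(1-\delta)r_0}$. Since $|\hat P(k)|\le2$ and $|k|\le2(1+\delta)r_0$, it follows that

$$|k|\ge2(1-\delta)r_0-O(\log N),\qquad|\hat P(k)|\ge e^{-C\delta N}.$$

At this frequency, $|\hat h(k)|=Na\hat\varphi(k)^{\theta-1}\ge h_*e^{-C\delta N}$. This proves (21). □

**Remark 6.2.** The interval in theorem 6.1 is nonempty exactly when $\tau>2\tau_*$. In that case, every positive $\kappa\le2(1-\theta)\tau_*$ is less than $(1-\theta)\tau$, so the Hotelling observer succeeds. The two explicit tests together cover all $0<\kappa<\tau-2\theta\tau_*$.

## 7. Conclusions

For a weak known lesion in a dense background of Gaussian lumps, no reconstruction method can asymptotically improve on the ROC curve of the Hotelling observer when $\log n\le\sigma^2N/\log^3N$. In this range, an improvement obtained by sparse regularization can only recover performance that a competing reconstruction or a choice of channels had lost. For Gaussian lesions and polynomially stable systems, nonlinear processing improves the contrast exponent exactly when the dose exponent exceeds $8\pi\sigma^2$. In particular, the dose range of theorem 4.3 is sharp up to a factor of order $\log^3N$ in $\log n$.

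These results are asymptotic, and they do not predict the numerical values for the high-contrast phantom of [18]. Two questions remain open. One is the size of the subexponential gain of the ideal observer between the range of theorem 4.3 and the critical dose. The other is whether an efficient algorithm can attain the ideal exponent, especially for $\tau_*<\tau\le2\tau_*$.
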